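# Optimal amortized low-rank approximation for hierarchical Bayesian inverse problems without a weakest prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many PDE solves are needed to amortize a low-rank posterior approximation over a family of Gaussian priors, for a linear forward map that does not depend on the hyperparameters. Reilly and Stadler amortize by preconditioning the precision update with a reference prior weaker than all members of the family. We measure error by the largest prior-weighted trace of the discarded part of the update. For Matérn priors with unknown orientation and aspect ratio $a$, we show that every reference prior chosen independently of the forward map needs, for some forward map, rank $\Omega(ar)$ to come within a constant factor of the best rank-$r$ error. We then give a randomized adaptive method for an arbitrary family of $N$ priors. Given $r$ and a bound $\varepsilon$ on the best rank-$r$ error, it finds, with probability at least $0.9$, an approximation of rank $r$ and error at most $3\varepsilon$ from $O(r+\log N)$ forward and adjoint solves. We prove that this count is optimal in the worst case.

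## 1. Introduction

When a linear inverse problem has a single Gaussian prior, the best low-rank approximation of the posterior is known, and its cost in PDE solves is proportional to its rank. With hyperparameters there is a family of priors, and one approximation should serve all of them. Reilly and Stadler [1] obtain one from a weakest reference prior, and fall back on an unpreconditioned approximation when no natural candidate exists. Many families have no weakest member: rotating an anisotropic covariance, for instance, raises the variance in some directions and lowers it in others. We ask what amortization can achieve for such families, and at what cost.

### 1.1. Problem statement

Let $X$ be a separable real Hilbert space and $A:X\to\mathbb R^q$ a bounded linear map. Conditional on a hyperparameter $\theta\in\Theta$, the parameter $m$ has prior $\mathcal N(0,Q_{\rm pr}^{-1}(\theta))$ with trace-class covariance, and the data $y$ equal $Am$ plus independent $\mathcal N(0,\sigma_\theta^2I)$ noise. A fixed noise correlation can be absorbed into $A$. Unless stated otherwise, $\Theta$ has $N$ elements, such as the nodes of a quadrature rule. We set
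$$C_\theta:=\sigma_\theta^{-2}Q_{\rm pr}^{-1}(\theta),\qquad K_\theta:=AC_\theta A^*.$$

An *amortized approximation* replaces the precision update $A^*A$ by $A^*PA$, where $P$ is an orthogonal projector on $\mathbb R^q$ that does not depend on $\theta$. With $P^\perp:=I-P$, we define
$$\tau(P,\theta):=\operatorname{tr}(P^\perp K_\theta),\qquad E(P):=\sup_{\theta\in\Theta}\tau(P,\theta),\qquad E_r:=\min_{\operatorname{rank}P\le r}E(P).$$
Section 2 shows that the amortized methods of [1] have this form, and that $\tau/2$ is, to first order, their mean error in the logarithm of the hyperparameter marginal. Our goal is to approach $E_r$ using few applications of $A$ and $A^*$.

### 1.2. Related literature

Prior-preconditioned (PP) low-rank updates are developed in [2] and shown to be optimal for a fixed prior in [3]. The closest work to ours is [1], which introduces the weakest prior-preconditioned (WP) and unpreconditioned (UP) updates. Its error bound assumes that the reference covariance dominates the family in the Loewner order. It does not compare the result with the best amortized approximation.

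Without such an assumption, one can apply a randomized range finder [4] for each $\theta$, possibly with a common random matrix [5]. This takes at least $Nr$ solves, because the vectors to which $A$ is applied change with the prior.

For explicitly given matrices $K_\theta$, minimizing $E(P)$ is known as fair or worst-case principal component analysis [6–9]. A semidefinite relaxation attains the optimal value with rank $r+O(\sqrt N)$ [7], and further approximation algorithms appear in [8]. In our setting the matrices are not available.

For rank-one priors, $E_r^{1/2}$ is a Kolmogorov width $d_r$. On subsets of the unit ball, the greedy reduced basis method guarantees error $O(d_r^{1/2})$ with $2r$ vectors [10]. Errors at $N$ parameter values can be estimated from $O(\log N)$ random dual problems [11].

Our upper bounds use several known ideas:

- the optimality condition of Kiefer and Wolfowitz for determinant-maximizing designs [12], which also underlies the uniform-norm approximation results of [13];
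- the choice of a prior by maximizing expected information gain [14];
- the multiplicative weight update of [15] and the log-determinant potential used for linear bandits [16].

Our lower bound uses Gaussian conditioning and a change of measure, as in [17, 18]. Lower bounds for certifying given low-rank approximations are proved in [19]. To our knowledge, the number of matrix-vector products needed to find a near-optimal common subspace has not been determined before.

### 1.3. Contributions and limitations

We prove four results.

1. Every reference prior chosen independently of $A$ can inflate the required rank by a factor of order $N$, already for $N$ rotations of a Matérn prior with aspect ratio $N$. This order is sharp (Theorem 3.1).
2. For every finite family and every $A$, a mixture of the prior covariances that maximizes information gain is a reference prior with error at most $4E_r$ at rank $2r-1$, when $E_r>0$ (Theorem 3.2).
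3. Given $r$ and $\varepsilon\ge E_r$, and for fixed $\eta>0$ and failure probability, $O(r+\log N)$ solves give error $(1+\eta)\varepsilon$ at rank $O(r+\log N)$, and error $(2+\eta)\varepsilon$ at rank $r$ (Theorem 4.1). The count does not depend on the mesh, the number of observations or the signal-to-noise ratio.
4. In the worst case, every randomized adaptive method with such a guarantee needs $\Omega(r+\log N)$ solves (Theorem 5.1).

When the family contains a weakest member, as in the experiments of [1], WP already attains $E_r$ and we do not improve on it. The forward maps in our lower bounds are constructed for the purpose and do not come from a particular PDE, and the priors in Theorem 5.1 are not of Matérn type. We assume exact arithmetic. The constants in Theorem 4.1 are large, and we make no claim about practical running times.

## 2. Preliminaries

We fix the cost model, connect $\tau$ with the errors studied in [1], and collect standard inequalities.

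### 2.1. Cost model

**Assumption 2.1.** The covariances $C_\theta$ are known. The map $A$ is accessible only through products $Av$ and $A^*u$, each of which counts as one *solve*. The vectors may be chosen randomly and adaptively.

### 2.2. Reference priors and truncation

A *reference covariance* is a bounded, self-adjoint, positive semidefinite operator $\hat C$ on $X$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\hat K:=A\hat CA^*$, padded with zeros. Let $\hat P_j$ project onto $j$ leading eigenvectors, with $\hat P_j=I$ if $j\ge q$.

By the singular value decomposition of $A\hat C^{1/2}$, the rank-$j$ truncation of $\hat C^{1/2}A^*A\hat C^{1/2}$ is $\hat C^{1/2}A^*\hat P_jA\hat C^{1/2}$. Thus WP replaces $A^*A$ by $A^*\hat P_jA$, and UP is the case $\hat C=I$.

For a probability vector $\mu$ on $\Theta$, write $C_\mu:=\sum_\theta\mu(\theta)C_\theta$ and $K_\mu:=AC_\mu A^*$. An optimal rank-$r$ projector $P$ satisfies $\operatorname{tr}(P^\perp K_\mu)\le E_r$. By Ky Fan's principle,
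$$\sum_{i>r}\lambda_i(K_\mu)\le E_r,\qquad \lambda_{j+1}(K_\mu)\le\frac{E_r}{j+1-r}\quad(j\ge r).\tag{2.1}$$

If $C_\theta\preceq\hat C$ for all $\theta$, then $E(\hat P_r)\le\sum_{i>r}\hat\lambda_i$. If $\hat C$ also belongs to the family, then (2.1) gives $E(\hat P_r)=E_r$.

### 2.3. Approximation error

Fix $\theta$ and $P$, and put
$$B:=AC_\theta^{1/2},\qquad G:=B^*B,\qquad G_P:=B^*PB,\qquad g:=B^*y/\sigma_\theta.$$
In these coordinates, the two errors in the log-marginal defined in [1] are
$$e_1=\tfrac12\log\frac{\det(I+G)}{\det(I+G_P)},\qquad e_2=\tfrac12\big\langle g,[(I+G_P)^{-1}-(I+G)^{-1}]g\big\rangle .$$
Both are nonnegative. The approximate posterior is obtained by replacing the term $|Am|^2$ in the log-likelihood by $|PAm|^2$.

**Proposition 2.2.** *(a) If $y$ is drawn from the model at $\theta$ and $\tau=\tau(P,\theta)$, then*
$$\tfrac12\tau\le e_1+\mathbb Ee_2\le\tfrac12(\tau+\tau^2).$$
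*(b) For any hyperprior, if $y$ is drawn from the hierarchical model, the expected total variation distance between the exact and approximate posteriors of $(m,\theta)$ is at most $E(P)$.*

*Proof.* Let $D:=G-G_P\succeq0$ and $R:=(I+G_P)^{-1}$, so that $\operatorname{tr}D=\tau$. Since $g$ has covariance $G+G^2$,
$$2\mathbb Ee_2=\operatorname{tr}(GDR)=\tau-\operatorname{tr}(DR)+\operatorname{tr}(DRD).$$
Also $2e_1=\log\det(I+R^{1/2}DR^{1/2})$. Using $x-x^2/2\le\log(1+x)\le x$ and $R\preceq I$, this lies between $\operatorname{tr}(DR)-\frac12\operatorname{tr}(DRD)$ and $\operatorname{tr}(DR)$. Part (a) follows from $0\le\operatorname{tr}(DRD)\le\tau^2$.

For (b), we may assume $E(P)<1$. The approximate posterior has density $h/Z$ relative to the exact one, where $h=\exp(|P^\perp Am|^2/2\sigma_\theta^2)\ge1$ and $Z=\mathbb E[h\mid y]$. Their distance is therefore at most $1-1/Z$. Moreover,
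$$\mathbb EZ=\mathbb E\det(I-P^\perp K_\theta P^\perp)^{-1/2}\le(1-E(P))^{-1/2}.$$
Jensen's inequality bounds the expected distance by $1-(1-E(P))^{1/2}\le E(P)$. ∎

### 2.4. Log-determinants and Gaussian estimates

Write $\Phi(K):=\log\det(I+K)$. This function is increasing and concave on positive semidefinite matrices. For $K,K'\succeq0$, an orthogonal projector $P$ and $c\ge1$,
$$\Phi(K+K')\le\Phi(K)+\operatorname{tr}K',\qquad \Phi(cK)\le\Phi(K)+\operatorname{rank}(K)\log c,\tag{2.2}$$
$$\Phi(PKP)\le\Phi(K)\le\Phi(PKP)+\operatorname{tr}(P^\perp K),\tag{2.3}$$
$$\Phi(K'+K)\ge\Phi(K')+\Phi(P^\perp KP^\perp)\quad\text{if }K'=PK'P,\tag{2.4}$$
$$K\preceq2PKP+2P^\perp KP^\perp,\qquad PKP\preceq2K+2P^\perp KP^\perp.\tag{2.5}$$
Here (2.3) follows from interlacing and Fischer's inequality, (2.4) from $(I+K')^{-1}\succeq P^\perp$, and (2.5) from the triangle inequality for $x\mapsto|K^{1/2}x|$.

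A *Gaussian form* is a random variable $Z=\sum_i c_i\xi_i^2$ with $c_i\ge0$ and independent standard normal $\xi_i$. If its mean is $z>0$, then
$$\mathbb EZ^2\le3z^2,\qquad \mathbb Ee^{hZ}\le e^{hz+2h^2z^2}\ \ (|h|z\le\tfrac14),\qquad \mathbb EZ^{1/4}\,\mathbb EZ^{-1/4}<2.\tag{2.6}$$
The last inequality follows from Jensen's inequality, since $Z/z$ is a convex combination of the $\xi_i^2$ and $\mathbb E|\xi_1|^{-1/2}<2$.

For an integer $\rho\ge1$, a *sketch* is a matrix $S\in\mathbb R^{32\rho\times q}$ with independent $\mathcal N(0,1/(32\rho))$ entries. It has two properties.

- **(S1)** If $U\in\mathbb R^{q\times\rho}$ has orthonormal columns, the singular values of $SU$ lie in $[1/2,3/2]$, except with probability $2e^{-\rho}$.
- **(S2)** If $K\succeq0$, each of the events $\operatorname{tr}(SKS^\top)>2\operatorname{tr}K$ and $\operatorname{tr}(SKS^\top)<\frac12\operatorname{tr}K$ has probability at most $e^{-\rho}$.

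For (S1), the singular values of an $n\times\rho$ standard Gaussian matrix lie within $\sqrt\rho+u$ of $\sqrt n$, except with probability $2e^{-u^2/2}$ [20, Theorem II.13]. Property (S2) is the Chernoff bound obtained from (2.6).

## 3. Choice of the reference prior

Both WP and UP select the reference prior without using $A$. We first quantify the cost of this restriction, and then identify a reference prior that avoids it.

### 3.1. Reference priors fixed in advance

Let $X=L^2((\mathbb R/2\pi\mathbb Z)^2)$ and let $a\ge2$ be an integer. Consider the Matérn covariances
$$C_\theta=(I-\nabla\cdot\Gamma_\theta\nabla)^{-2},\qquad\theta\in[0,\pi),\tag{3.1}$$
where $\Gamma_\theta$ has eigenvalue $1$ in the direction $\theta$ and $a^2$ in the orthogonal direction. On the Fourier modes with frequency $\pm\xi\in\mathbb Z^2$ and direction $\psi$, the eigenvalue of $C_\theta$ is
$$c_\theta(\xi)=\Big(1+|\xi|^2\big(1+(a^2-1)\sin^2(\psi-\theta)\big)\Big)^{-2}.\tag{3.2}$$

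**Theorem 3.1.** *(a) Consider (3.1) on any set $\Theta$ containing the angles $\theta_i=i\pi/a$, $0\le i<a$. For every positive definite reference covariance $\hat C$ and all $r,j\ge1$, there is a forward map $A$ with*
$$E_r\le500,\qquad E(\hat P_j)\ge\frac{ar}{2j}.$$
*(b) For any $N$ priors, any $A$ and $j\ge r$, the average $\hat C=N^{-1}\sum_\theta C_\theta$ satisfies*
$$E(\hat P_j)\le\Big(1+\frac{Nr}{j+1-r}\Big)E_r.$$

*Proof.* (a) Let $W_i$ be the span of the nonconstant Fourier modes whose direction, modulo $\pi$, lies in $[\theta_i,\theta_i+\pi/a)$. These spaces are infinite dimensional, and they are mutually orthogonal with respect to every $C_\theta$.

On $W_i$ we have $c_{\theta_i}(\xi)\ge(12|\xi|^2)^{-2}$. Given $\theta$, let $l_i$ be the integer part of $a/\pi$ times the angular distance, modulo $\pi$, from $\theta$ to the $i$-th sector. Since $\sin x\ge2x/\pi$ on $[0,\pi/2]$, we have $c_\theta(\xi)\le|\xi|^{-4}(1+3l_i^2)^{-2}$ on $W_i$. Each integer occurs at most three times among the $l_i$. Hence any vectors $w_i\in W_i$ normalized by $\langle w_i,C_{\theta_i}w_i\rangle=1$ satisfy
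$$\sum_i\langle w_i,C_\theta w_i\rangle\le3\cdot144\sum_{l\ge0}(1+3l^2)^{-2}<500.\tag{3.3}$$

Choose normalized vectors $w_{i,1},\dots,w_{i,r+j}$ in each $W_i$, so that all $a(r+j)$ vectors are mutually $\hat C$-orthogonal. This can be done one vector at a time, since each is subject to finitely many linear constraints.

Write $\hat c(w):=\langle w,\hat Cw\rangle$, and order the vectors in each sector by increasing $\hat c$. Let $i_0$ minimize $\hat c(w_{i,r})$, and call the minimum $c_0>0$. We define $A$ by its $r+j$ rows
$$s_l=\Big(\frac a{2j}\Big)^{1/2}w_{i_0,l}\quad(1\le l\le r),\qquad d_l=j^{-1/2}\sum_iw_{i,r+l}\quad(1\le l\le j).$$

The matrix $\hat K$ is diagonal, with $\hat c(s_l)\le ac_0/(2j)$ and $\hat c(d_l)\ge ac_0/j$. Therefore $\hat P_j$ keeps exactly the rows $d_l$, and $\tau(\hat P_j,\theta_{i_0})=ar/(2j)$. The rank-$r$ projector that keeps the rows $s_l$ has error $\sum_l\langle d_l,C_\theta d_l\rangle\le500$ for every $\theta$, by (3.3).

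(b) Since $K_\theta\preceq N\hat K$, each of the first $r$ eigenvalues of $\hat P_j^\perp K_\theta\hat P_j^\perp$ is at most $N\hat\lambda_{j+1}$. By interlacing and (2.1), the others sum to at most $E_r$. Now bound $\hat\lambda_{j+1}$ by (2.1). ∎

To guarantee error at most $LE_r$ for every forward map, a fixed reference prior thus needs rank at least $ar/(1000L)$. With $N=a$, this is the same order as the total rank of $N$ separate PP approximations.

### 3.2. Information-maximizing prior-preconditioned update (IP)

For $\lambda>0$, the quantity $\frac12\Phi(K_\mu/\lambda)$ is the expected information gain under the prior $\mathcal N(0,C_\mu)$ and noise variance $\lambda$. Maximizing it over $\mu$ is a concave problem. A weakest member of the family, if there is one, is a maximizer for every $\lambda$, so the following choice extends WP.

**Theorem 3.2.** *Let $\mu$ maximize $\Phi(K_\mu/\lambda)$ and set $\hat C=C_\mu$. Then for every $j$,*
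$$E(\hat P_j)\le(\lambda+\hat\lambda_{j+1})\sum_i\frac{\hat\lambda_i}{\lambda+\hat\lambda_i}.\tag{3.4}$$
*If $\varepsilon>0$, $E_r\le\varepsilon$, $s\ge1$ and $\lambda=\varepsilon/\sqrt{rs}$, then $E(\hat P_{r+s-1})\le(1+\sqrt{r/s})^2\varepsilon$. In particular, $\lambda=\varepsilon/r$ gives $E(\hat P_{2r-1})\le4\varepsilon$.*

*Proof.* The derivative of the objective from $\mu$ toward any point mass is nonpositive. Therefore
$$\operatorname{tr}\big((\lambda I+\hat K)^{-1}K_\theta\big)\le\operatorname{tr}\big((\lambda I+\hat K)^{-1}\hat K\big)\quad\text{for all }\theta.\tag{3.5}$$
Combining this with $\hat P_j^\perp\preceq(\lambda+\hat\lambda_{j+1})(\lambda I+\hat K)^{-1}$ gives (3.4). For $j=r+s-1$, (2.1) bounds the right side of (3.4) by $(\lambda+\varepsilon/s)(r+\varepsilon/\lambda)$. Substituting $\lambda$ proves the second claim. ∎

When $\hat\lambda_{j+1}\le\lambda$, the bound (3.4) is at most $2(j\lambda+\sum_{i>j}\hat\lambda_i)$. This has the form of the WP bound in [1, Theorem 4.1], with the scalar inequalities (3.5) taking the place of Loewner domination.

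## 4. Amortized approximation from $O(r+\log N)$ solves

The objective in Theorem 3.2 involves $N$ unknown matrices. We can maximize a sketched objective, but the maximizer then depends on the sketch, and (3.5) need not carry over to the true matrices. We show that the objective *value* does carry over, up to $O(r+\log N)$. This limits the information left to be found, and an adaptive iteration collects it at two solves per step.

### 4.1. Adaptive precision update (AP)

The inputs are $r\ge1$, a tolerance $\varepsilon>0$, an accuracy $\eta\in(0,1]$ and a failure probability $p\in(0,1/2]$. Dividing all $C_\theta$ by $\varepsilon$, we take $\varepsilon=1$. Set
$$\rho=r+\lceil\log(9N/p)\rceil,\qquad\beta=24/\eta,\qquad T=\lceil10^6\rho/\eta^4\rceil.$$
If $q\le\rho$, we read off $A$ with $q$ adjoint solves and take $P=I$. Otherwise the method has three stages.

1. **Reference prior.** Draw a sketch $S$ and compute $SA$ by adjoint solves. Find $\hat\mu$ that maximizes $\Phi(\rho SK_\mu S^\top)$ to within an additive error $\rho$.
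2. **Initial subspace.** Apply $A$ to $32\rho$ independent samples of $\mathcal N(0,C_{\hat\mu})$. Let $P_0$ project onto the span of the results.
3. **Refinement.** Set $w_0(\theta)=1$. For $t=1,\dots,T$, let $\mu_t$ be the probability vector proportional to $w_{t-1}$, and perform two independent steps.
   - Draw $s_t\sim\mathcal N(0,I_q)$ and compute $z_t=A^*P_{t-1}^\perp s_t$. Set $\ell_t(\theta)=\langle z_t,C_\theta z_t\rangle$ and $w_t(\theta)=w_{t-1}(\theta)(1+\ell_t(\theta)/\beta)$.
   - Draw $m_t\sim\mathcal N(0,C_{\mu_t})$ and compute $x_t=Am_t$. Let $P_t$ project onto the span of $x_t$ and the range of $P_{t-1}$.

Finally, set $P=P_T$ and compute $PA$ with $\operatorname{rank}P$ adjoint solves.

**Theorem 4.1.** *Let $C_\theta$, $\theta\in\Theta$, be any $N$ positive semidefinite trace-class operators, and suppose $E_r\le\varepsilon$. Both the number of solves used by AP and the rank of $P$ are $O(\eta^{-4}(r+\log(N/p)))$, with an absolute constant. With probability at least $1-p$,*
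$$E(P)\le(1+\eta)\varepsilon .$$
*On this event, and without further solves, $P$ can be reduced to rank at most $r$ with error at most $(2+\eta)\varepsilon$. Alternatively, a concave maximization reduces it to rank at most $2r-1$ with error at most $(5+\eta)\varepsilon$.*

We prove the theorem in the next two subsections.

### 4.2. Information remaining after the first two stages

Write $\tilde K_\mu:=P_0^\perp K_\mu P_0^\perp$.

**Lemma 4.2.** *Except with probability $(N+5)e^{-\rho}$, we have $\Phi(\rho\tilde K_\mu)\le44\rho$ for every $\mu$.*

*Proof.* Fix a projector $P_*$ of rank $\rho$ with $E(P_*)\le1$, and define
$$F(\mu):=\Phi(\rho P_*K_\mu P_*),\qquad F_*:=\max_\mu F(\mu),\qquad F_S(\mu):=\Phi(\rho SK_\mu S^\top).$$
Except with probability $(N+2)e^{-\rho}$, property (S1) holds on the range of $P_*$, and $\operatorname{tr}(SP_*^\perp K_\theta P_*^\perp S^\top)\le2$ for all $\theta$. By linearity, the latter bound holds for all mixtures.

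By (2.2) and (2.5), for every $\mu$,
$$F_S(\mu)\le\Phi(2\rho SP_*K_\mu P_*S^\top)+4\rho\le F(\mu)+\rho\log\tfrac92+4\rho,$$
$$F_S(\mu)\ge\Phi(\tfrac\rho2SP_*K_\mu P_*S^\top)-2\rho\ge F(\mu)-\rho\log8-2\rho.$$
Thus $F-5\rho\le F_S\le F+6\rho$, and the choice of $\hat\mu$ gives
$$F(\hat\mu)\ge F_*-12\rho.\tag{4.1}$$

For the second stage we follow the range finder argument of [4]. Put $\hat K=K_{\hat\mu}$, let $V$ contain $\rho$ leading eigenvectors of $\hat K$, and let $B_2=\hat K^{1/2}(I-VV^\top)$. By (2.1), $\|B_2\|_F^2\le1$.

Up to scaling, the samples are distributed as the columns of $\hat K^{1/2}\Omega$, where $\Omega^\top$ is an independent sketch. Except with probability $3e^{-\rho}$, the matrix $V^\top\Omega$ has a right inverse $(V^\top\Omega)^\dagger$ of norm at most $2$, and $\|B_2\Omega\|_F^2\le2$. Then
$$\operatorname{tr}(P_0^\perp\hat K)\le\big\|\hat K^{1/2}-\hat K^{1/2}\Omega(V^\top\Omega)^\dagger V^\top\big\|_F^2=\|B_2\|_F^2+\|B_2\Omega(V^\top\Omega)^\dagger\|_F^2\le9.\tag{4.2}$$
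From (2.3), (4.1) and (4.2),
$$\Phi(\rho P_0\hat KP_0)\ge\Phi(\rho\hat K)-9\rho\ge F_*-21\rho.$$

Now let $\mu$ be arbitrary and put $\nu=(2\hat\mu+\mu)/3$. Using (2.4), then (2.5) and (4.2), and finally (2.2) and (2.3),
$$\begin{aligned}\Phi(\rho P_0\hat KP_0)+\Phi(\rho\tilde K_\mu)&\le\Phi(\rho P_0\hat KP_0+\rho K_\mu)\\&\le\Phi(3\rho K_\nu)+18\rho\\&\le F_*+\rho\log3+21\rho.\end{aligned}$$
Subtracting the preceding lower bound cancels $F_*$ and proves the lemma. ∎

The cancellation of $F_*$ is what makes the cost independent of the signal-to-noise ratio.

### 4.3. Analysis of the refinement

*Proof of Theorem 4.1.* The method uses at most $96\rho+3T$ solves, and $\operatorname{rank}P\le32\rho+T$. Condition on the first two stages, and assume the conclusion of Lemma 4.2. Define
$$\bar\ell_t:=\sum_\theta\mu_t(\theta)\ell_t(\theta),\qquad\ell_t':=|P_{t-1}^\perp x_t|^2,$$
$$W:=\frac1N\sum_\theta w_T(\theta)=\prod_{t=1}^T(1+\bar\ell_t/\beta),\qquad W':=\prod_{t=1}^T(1+\ell_t'/\beta).$$
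We show that a large final error forces $W$ to be large, that $W$ is not much larger than $W'$, and that Lemma 4.2 bounds $W'$.

*Step 1: a large error forces large weights.* Given the past, $\ell_t(\theta)$ is a Gaussian form with mean $\tau(P_{t-1},\theta)$. Suppose this mean exceeds $1+\eta$. Scaling the form down to mean $1+\eta$ only increases $(1+\ell_t(\theta)/\beta)^{-1}$. By $(1+x)^{-1}\le1-x+x^2$ and (2.6), the conditional expectation of this quantity is at most
$$1-\frac{1+\eta}\beta+\frac{12}{\beta^2}=1-\psi\le e^{-\psi},\qquad\psi:=\frac1\beta+\frac{\eta^2}{48}.$$
Since $\tau(P_t,\theta)$ is nonincreasing in $t$, the process
$$e^{t\psi}\,w_t(\theta)^{-1}\,\mathbf 1\{\tau(P_t,\theta)>1+\eta\}$$
is a nonnegative supermartingale with initial value at most $1$. Except with probability $Ne^{-\rho}$, its final value is at most $e^\rho$ for every $\theta$. As $W\ge w_T(\theta)/N$ and $\log N\le\rho$, we obtain
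$$E(P_T)>1+\eta\quad\Longrightarrow\quad\log W\ge\frac T\beta+\frac{\eta^2T}{48}-2\rho.\tag{4.3}$$

*Step 2: comparison of adjoint and forward samples.* Given the past, $\bar\ell_t$ and $\ell_t'$ are independent and identically distributed. Indeed, both are Gaussian forms whose coefficients are the eigenvalues of $P_{t-1}^\perp K_{\mu_t}P_{t-1}^\perp$. Hence
$$D_t:=\log\frac{\beta+\bar\ell_t}{\beta+\ell_t'}$$
is conditionally symmetric. If the forms vanish, then $D_t=0$. Otherwise $|D_t|\le|\log(\bar\ell_t/\ell_t')|$, and (2.6) gives $\mathbb E\cosh(D_t/4)\le2$ conditionally.

For $0\le h\le1/4$, comparison of power series gives $\cosh(hx)-1\le16h^2(\cosh(x/4)-1)$. Thus $\mathbb Ee^{hD_t}\le e^{16h^2}$ conditionally. The Chernoff bound with $h=\frac14\sqrt{\rho/T}$ shows that, except with probability $e^{-\rho}$,
$$\log W\le\log W'+8\sqrt{\rho T}.\tag{4.4}$$

*Step 3: the bound on $W'$.* Let $\tilde x_t=P_0^\perp x_t$ and $X_t=\beta^{-1}\sum_{i\le t}\tilde x_i\tilde x_i^\top$. The range of $X_{t-1}$ lies in that of $P_{t-1}$. By (2.4), $\Phi(X_t)\ge\Phi(X_{t-1})+\log(1+\ell_t'/\beta)$, so
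$$\log W'\le\Phi(X_T).$$

Let $Y$ maximize $\Phi$ among the matrices $(T/\beta)\tilde K_\mu$. It is determined before the refinement starts. By interlacing and (2.1), the eigenvalues of $\tilde K_\mu$ after the first $\rho$ sum to at most $1$. Apply (2.3) with the leading spectral projector of rank $\rho$, followed by (2.2) and Lemma 4.2. This gives
$$\Phi(Y)\le\frac T\beta+44\rho+\rho\log\frac T{\beta\rho}\le\frac T\beta+44\rho+\sqrt{\rho T}\le T.\tag{4.5}$$

Put $M=(I+Y)^{-1}$ and $d=\operatorname{tr}(MY)\le\Phi(Y)$. By concavity,
$$\Phi(X_T)\le\Phi(Y)-d+\sum_{t=1}^T\beta^{-1}\tilde x_t^\top M\tilde x_t .$$
Given the past, each summand is a Gaussian form with mean $\beta^{-1}\operatorname{tr}(M\tilde K_{\mu_t})$. The optimality of $Y$, as in (3.5), bounds this mean by $d/T\le1$. By (2.6) and the Chernoff bound with the same $h$, the sum is at most $d+5\sqrt{\rho T}$, except with probability $e^{-\rho}$. Therefore
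$$\log W'\le\frac T\beta+44\rho+6\sqrt{\rho T}.\tag{4.6}$$

*Step 4: conclusion.* If $E(P_T)>1+\eta$, then (4.3), (4.4) and (4.6) imply
$$\frac{\eta^2T}{48}\le46\rho+14\sqrt{\rho T}\le15\sqrt{\rho T}.$$
This means $T\le720^2\rho/\eta^4$, contrary to the choice of $T$. The total failure probability is at most $(2N+7)e^{-\rho}\le p$.

*Step 5: rank reduction.* If the range of a projector $P'$ lies in that of $P$, then
$$\tau(P',\theta)=\tau(P,\theta)+\operatorname{tr}\big((P-P')K_\theta\big).$$
The last term is the error of $P'$ for the known operator $PA$.

Let $P_r^*$ be optimal for $A$ at rank $r$, and let $P'$ project onto the range of $PP_r^*$. Then $(P-P')P_r^*=0$, so the last term is at most $\tau(P_r^*,\theta)\le1$. Minimizing the error for $PA$ over such projectors of rank at most $r$ thus adds at most $1$ to $E(P)$. Applying Theorem 3.2 to $PA$, regarded as a map into the range of $P$, adds at most $4$ at rank $2r-1$. ∎

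### 4.4. Variants

**Continuous hyperparameters.** Suppose every $C_\theta$ satisfies $C_\theta\preceq\kappa C_{\theta'}$ for some $\theta'$ in a subset of $\Theta$ of size $N$. Running AP on the subset gives the same bounds on all of $\Theta$, multiplied by $\kappa$.

For example, if $C_\theta\preceq e^{D|\theta-\theta'|_\infty}C_{\theta'}$ on $[0,1]^k$, a grid gives a constant-factor guarantee from $O(r+k\log(2+D))$ solves. For the family (3.1), the $a$ angles $\theta_i$ suffice with $\kappa=4(1+\pi^2)^2$. This follows from (3.2) and $1+x^2\le2(1+(x-x')^2)(1+x'^2)$. Thus $O(r+\log a)$ solves handle all orientations, while a fixed reference prior can require rank $\Omega(ar)$.

**Unknown rank.** Suppose only $\varepsilon$ is given. For $i=0,1,\dots$, run AP with $\eta=1$, rank parameter $2^i\lceil\log(9N/p)\rceil$ and failure probability $2^{-i-2}p$. After each run, estimate every $\tau(P,\theta)$ with a fresh sketch, and stop if all estimates are at most $4\varepsilon$.

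By (S2) and Theorem 4.1, with probability at least $1-p$ the procedure returns $E(P)\le8\varepsilon$ after $O(r+\log(N/p))$ solves in total. Here $r$ is the smallest rank with $E_r\le\varepsilon$.

**The log-determinant error alone.** In [1], $e_2$ can be removed by conjugate gradient iterations. The best rank for $e_1$ alone may be smaller than the best rank for $\tau$, and it too can be matched.

**Corollary 4.3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose $r$ and $0<\varepsilon\le\varepsilon_0$ are given, and some projector of rank at most $r$ has $e_1\le\varepsilon$ for all $\theta$. Then $O(r+\log(N/p))$ solves produce, with probability at least $1-p$, a projector of rank at most $r$ with $e_1\le50\varepsilon$ for all $\theta$.*

*Proof.* Let $B=AC_\theta^{1/2}$, $J=B(I+B^*B)^{-1/2}$ and $s=\|P^\perp J\|_F^2$. Then $(I+K_\theta)^{-1}=I-JJ^*$. Jacobi's identity for complementary minors gives $2e_1=-\log\det(I-P^\perp JJ^*P^\perp)$. Hence
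$$s\le2e_1,\qquad\text{and}\qquad 2e_1\le-\log(1-s)\quad\text{if }s<1.$$

Take $\rho$ as in Section 4.1 with $p/2$ in place of $p$. We may assume $q>\rho$, and we extend the given projector to a projector $P_*$ of rank $\rho$. Draw a sketch $S$ and compute $SA$. With probability at least $1-p/2$, (S1) holds on the range of $P_*$ and $\|SP_*^\perp J\|_F^2\le4\varepsilon$ for all $\theta$.

For a unit vector $x$ and $b=|Jx|\le1$, we then have
$$b/2-3\sqrt\varepsilon\le|SJx|\le3b/2+2\sqrt\varepsilon.$$
For small $\varepsilon_0$, this implies $1-b^2+|SJx|^2\in[1/5,3]$. Equivalently,
$$\tfrac15(I+B^*B)\preceq I+B^*S^\top SB\preceq3(I+B^*B).$$
The covariances $C_\theta':=C_\theta^{1/2}(I+B^*S^\top SB)^{-1}C_\theta^{1/2}$ are known from $SA$, and they satisfy $\frac13JJ^*\preceq AC_\theta'A^*\preceq5JJ^*$.

This new family has $E_r\le10\varepsilon$. Theorem 4.1 with $\eta=1$ returns rank at most $r$ and error at most $30\varepsilon$ for it. Thus $s\le90\varepsilon$, which gives $e_1\le50\varepsilon$ for small $\varepsilon_0$. ∎

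## 5. Optimality of the number of solves

### 5.1. A lower bound for adaptive methods

The term $r$ is the cost of finding one subspace. The term $\log N$ is the cost of finding the one prior for which that subspace matters.

**Theorem 5.1.** *For every $L\ge1$ there is $c_L>0$ such that the following holds. For all $r,N\ge1$, there are finite dimensions, $N$ positive definite covariances and a tolerance $\varepsilon>0$ with this property. Suppose a method obeying Assumption 2.1 returns, for every $A$ with $E_r\le\varepsilon$ and with probability at least $2/3$, a projector satisfying*
$$\operatorname{rank}P\le L(r+\log N),\qquad E(P)\le L\varepsilon.$$
*Then its worst-case number of solves is at least $c_L(r+\log N)$.*

*Proof.* We draw $A$ at random and bound the success probability of each deterministic method making $k$ queries. Averaging over internal randomness extends the bounds to randomized methods. We may assume that the forward queries are orthonormal, and likewise the adjoint queries. After $t$ queries, let $\Pi_t$ project onto the span of the adjoint queries and $\Delta_t$ onto the span of the forward queries.

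Let $\mathbb P_0$ be the law under which $A$ has independent standard normal entries. Given the first $t$ responses, $A-\Pi_t^\perp A\Delta_t^\perp$ is known, and the block $\Pi_t^\perp A\Delta_t^\perp$ is still standard Gaussian on its subspace. This follows by induction, since each query reveals an orthogonal projection of the unknown block that is determined by the past.

*The term $r$.* Take $X=\mathbb R^r$, all $C_\theta=I$, and $q>L(r+\log N)+r$. Then $E_r=0$. If $k<r$, there is a unit vector $v$ orthogonal to all forward queries. If $P$ meets the rank bound, there is also a unit vector $u$ orthogonal to its range and to all adjoint queries.

Under $\mathbb P_0$, the number $u^\top Av$ is conditionally standard normal, and $E(P)\ge(u^\top Av)^2$. For small $\varepsilon$, the success probability is below $2/3$. Hence $k\ge r$. This proves the theorem when $r\ge\log N$, and when $N$ is bounded in terms of $L$.

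*The term $\log N$.* Now let $r<\log N$, with $N$ large in terms of $L$. Take $X=\mathbb R^N$, with coordinate vectors $\mathbf e_1,\dots,\mathbf e_N$, and set
$$C_i=\mathbf e_i\mathbf e_i^\top+N^{-1}I,\qquad q=\lceil16L\log N\rceil,\qquad\varepsilon=4q,\qquad b=65L.$$
Let $\mathbb P_j$ be obtained from $\mathbb P_0$ by giving the entries of the $j$-th column $a_j$ variance $b$. We choose $j$ uniformly and draw $A$ from $\mathbb P_j$. Assume $1\le k\le c\log N$, where $c\le1$ is fixed below.

Except with probability $Ne^{-q/8}\le1/N$, all other columns have squared norm at most $2q$. Projecting onto $a_j$ then shows that $E_r\le E_1\le\varepsilon$. Success requires $|P^\perp a_j|^2\le4Lq$.

*Step 1: the conditional law of $a_j$.* Put
$$\omega_t=|\Delta_t\mathbf e_j|^2,\qquad h_t=\Pi_t^\perp A\Delta_t\mathbf e_j,\qquad \chi=1-1/b.$$
Under $\mathbb P_0$, given the responses, $a_j$ is Gaussian with mean $\Pi_ta_j+h_t$ and covariance $(1-\omega_t)\Pi_t^\perp$. Moreover,
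$$\frac{d\mathbb P_j}{d\mathbb P_0}=b^{-q/2}\exp(\chi|a_j|^2/2).$$
Let $v_t=1-\chi(1-\omega_t)\ge1/b$. Gaussian integration gives the likelihood ratio of the first $t$ responses:
$$\begin{aligned}R_t&=b^{-q/2}\,v_t^{-(q-\operatorname{rank}\Pi_t)/2}\exp\Big(\frac\chi2|\Pi_ta_j|^2+\frac{\chi|h_t|^2}{2v_t}\Big)\\&\le\exp\Big(\frac\chi2|\Pi_ta_j|^2+\frac b2|h_t|^2\Big).\end{aligned}\tag{5.1}$$
The same calculation shows that under $\mathbb P_j$, the conditional law of $a_j$ is Gaussian with covariance $(1-\omega_t)v_t^{-1}\Pi_t^\perp$.

*Step 2: success requires forward queries that overlap $\mathbf e_j$.* Let $\omega=N^{-1/2}$ and $H_j=\{\omega_k>\omega\}$. Outside $H_j$, the conditional covariance of $a_j$ is at least $(b/4)\Pi_k^\perp$ for large $N$.

If $P$ meets the rank bound, the orthogonal complement of the ranges of $P$ and $\Pi_k$ has dimension at least $q/2$. Hence $|P^\perp a_j|^2$ stochastically dominates $b/4$ times a chi-squared variable with $\lceil q/2\rceil$ degrees of freedom. This exceeds $4Lq$ with probability tending to one. The success probability is therefore at most
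$$\frac1N\sum_j\mathbb P_j(H_j)+o(1).\tag{5.2}$$

*Step 3: such overlap is unlikely.* Since $\sum_j|\Delta_k\mathbf e_j|^2\le k$, at most $k\sqrt N$ of the events $H_j$ can occur together. Thus
$$\frac1N\sum_j\mathbb P_0(H_j)\le\frac k{\sqrt N}.\tag{5.3}$$

Fix $j$, and stop the method just before the first query that would make $\omega_t>\omega$, or after $k$ queries if there is none. This defines a stopping time $t_*$, and $H_j$ is determined by the responses up to $t_*$. Consequently $\mathbb P_j(H_j)=\mathbb E_0[R_{t_*}\mathbf 1_{H_j}]$.

We bound a moment of $R_{t_*}$ under $\mathbb P_0$. For a forward query $v$ at time $t$, the vector $\Pi_{t-1}^\perp Av$ is conditionally standard Gaussian in at most $q$ dimensions. Let $Z$ be the sum of the squared norms of these vectors up to $t_*$. For $t\le t_*$,
$$|h_t|^2\le\omega\,\|\Pi_t^\perp A\Delta_t\|_F^2\le\omega Z.$$
For an adjoint query $u$ at time $t\le t_*$, we have $u^\top a_j=u^\top h_{t-1}+(1-\omega_{t-1})^{1/2}\xi_t$, with $\xi_t$ conditionally standard normal. Let $\Xi$ be the sum of these $\xi_t^2$. Then
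$$|\Pi_{t_*}a_j|^2\le\big(\sqrt\Xi+\sqrt{k\omega Z}\big)^2\le(1+1/b)\,\Xi+(1+b)k\omega Z.$$
With $\alpha=1+b^{-2}$, inequality (5.1) gives
$$R_{t_*}^\alpha\le\exp\big(\tfrac12(1-b^{-4})\,\Xi+4bk\omega Z\big).$$

Take conditional expectations one query at a time. An adjoint query contributes the factor $b^2$. A forward query contributes at most $(1-8bk\omega)^{-q/2}$, which is at most $b^2$ for large $N$ because $kq\omega\to0$. Hence $\mathbb E_0R_{t_*}^\alpha\le b^{2k}$.

Hölder's inequality, applied jointly over $j$ and $A$, together with (5.3) yields
$$\frac1N\sum_j\mathbb P_j(H_j)\le b^{2k}\Big(\frac k{\sqrt N}\Big)^{1-1/\alpha}.$$
For $c=(1-1/\alpha)/(8\log b)$, the right side tends to zero. By (5.2), so does the success probability, whereas the hypothesis requires it to be at least $2/3-1/N$. Therefore $k>c\log N\ge\frac c2(r+\log N)$. ∎

### 5.2. Comparison of computational complexity

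Table 1 compares the cost of reaching error $O(E_r)$ for a worst-case family of $N$ priors, at fixed failure probability.

**Table 1.** Ranks and numbers of solves. AP is given a constant-factor upper bound on $E_r$.

| Method | Rank | Forward and adjoint solves |
|---|---|---|
| PP, repeated for each $\theta$ | $r$ for each $\theta$ | at least $Nr$ |
| Reference prior fixed in advance (WP, UP) | $\Omega(Nr)$ | at least one per eigenvector |
| AP | $r$ | $O(r+\log N)$ |
| Any method | $O(r+\log N)$ | $\Omega(r+\log N)$ |

AP also uses $O(N(r+\log N))$ prior covariance applications and prior samples. For $r\ge\log N$, this is the order of the prior work that WP spends on $N$ marginal evaluations at rank $r$ [1]. The final reduction to rank $r$ is a nonconvex problem, whereas the version with rank $2r-1$ needs only concave maximization and linear algebra.

## 6. Conclusions and discussion

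When a family of priors contains a weakest member, the WP approximation of Reilly and Stadler is optimal for the trace error. For general families, no reference prior fixed in advance retains this property, and the rank can grow in proportion to the number of priors. Adapting the reference prior to the forward map removes this loss. In the worst case, a near-optimal approximation common to $N$ priors costs $\Theta(r+\log N)$ solves: the cost of one prior, plus a logarithmic term.

Several questions remain open. We have not determined the best dependence on $\eta$, or whether error $(1+\eta)E_r$ is attainable at rank exactly $r$ with the same order of solves. The refinement stage is sequential, and it would be useful to know whether a bounded number of parallel rounds suffices. Finally, our arguments rely on $A$ being independent of $\theta$, so hyperparameters in the PDE itself remain outside the theory.
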